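# RANDOMIZED METHODS WITH THE OPTIMAL SAMPLING EXPONENT FOR CONTINUOUS LINEAR PROGRAMMING PROBLEMS WITH KERNELS OF FINITE RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wen, Wu and Lur approximated the optimal value of the simple continuous linear programming problem (*SP*) by a recurrence whose error bound is at best of first order. We consider systems of any fixed size that satisfy the classical sign conditions and whose kernel is given as a product $P(t)S(s)$. This class contains (*SP*) and Tyndall's problems with constant matrices. For data of Hölder smoothness $r\ge0$ and every $\delta>0$, we prove that $n$ evaluations of the data determine the optimal value with expected error $O(n^{-r-1/2+\delta})$. The exponent $r+1/2$ cannot be increased, and the best deterministic order is $n^{-r}$. The general result counts evaluations, not arithmetic operations. For (*SP*), an explicit randomized recurrence attains the exact order $n^{-r-1/2}$.

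***Keywords:*** continuous linear programming, randomized recurrence, multilevel sampling, optimal error bound

## 1. INTRODUCTION

Bellman's bottleneck problems [4] lead to the following dual pair of programs, in which the horizon is scaled to $[0,1]$:

$$(CLP):\ \text{maximize}\int_0^1 f\cdot x\,dt\quad\text{subject to}\quad B(t)x(t)\le g(t)+\int_0^tK(t,s)x(s)\,ds,\quad x\ge0,$$

$$(DCLP):\ \text{minimize}\int_0^1 g\cdot w\,dt\quad\text{subject to}\quad B(t)^\top w(t)\ge f(t)+\int_t^1K(s,t)^\top w(s)\,ds,\quad w\ge0.$$

The matrices $B$ and $K$ are $p\times q$. The unknowns are bounded and measurable, and the constraints hold almost everywhere. We write $V$ for the optimal value of (*CLP*).

Strong duality was proved by Tyndall [13] for constant matrices, by Levinson [10] for continuous ones, and by H.-C. Wu [17] for piecewise continuous data. On the computational side, Wen, Wu and Lur [16] studied the scalar problem

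$$(SP):\ \text{maximize}\int_0^1 fx\,dt\quad\text{subject to}\quad x(t)-T\int_0^tx(s)\,ds\le g(t),\quad x\ge0,$$

where $T$ is the original horizon. For continuous $f$ and $g$ with $g>0$, they replace the data by their minima on $n$ cells and solve the finite dual by a recurrence. Their Theorems 4 and 5 give convergence to $V$ and an error bound, which is $O(n^{-\min(r,1)})$ for data of smoothness $r$. Larger classes were treated by discretization in [14, 15, 18], and Bampou and Kuhn [3] proved convergence of polynomial approximations. All these methods are deterministic.

Randomization improves the order of numerical integration from $r$ to $r+1/2$ [2, 12]. The same gain is known for initial value problems with smooth right-hand sides [5, 8]. For $r\le1$ it is also known for right-hand sides that are only Lipschitz in the state [9], and this covers the differential equation behind (*SP*). These results do not cover (*CLP*). There the stocks evolve forward and the prices backward, the two are coupled, and neither need be unique or stable under small changes of the data.

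Our main result, Theorem 3, shows that the gain of $1/2$ in the exponent nevertheless persists. It holds up to a factor $n^\delta$, for every $r\ge0$ and all fixed dimensions, under the sign conditions and the factorization $K(t,s)=P(t)S(s)$ of Assumption 1. No uniqueness, nondegeneracy or finiteness of switching is required. To our knowledge, no bound below the deterministic barrier $n^{-r}$ was known for this class.

The proof uses the multilevel Monte Carlo idea of Heinrich [7] and Giles [6]. Its new part is Theorem 2, a sampling theorem for chains of convex functions. That theorem is similar in spirit to the testability of regular languages and bounded-width branching programs [1, 11], although those results are not used.

Section 2 contains duality and a random discretization. Section 3 treats (*SP*). Section 4 proves the sampling theorem, and Section 5 applies it to (*CLP*). Section 6 records what remains open.

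## 2. PRELIMINARY RESULTS

Let $C^0$ denote the bounded Borel functions on $[0,1]$ with the supremum norm. For $r=l+\alpha$, with $l\ge0$ an integer and $0<\alpha\le1$, let $C^r$ consist of the functions whose $l$th derivative is $\alpha$-Hölder. The norm is the maximum of the Hölder constant and the supremum norms of the derivatives of orders $0,\dots,l$. Interpolation of degree $l$ on each of $n$ equal cells has uniform error $O(n^{-r})$. For $r=0$ we take the interpolant to be zero.

**Assumption 1.** The numbers $p,q,d$, $r\ge0$ and $A\ge b_0>0$ are fixed.

1. $K(t,s)=P(t)S(s)$, where $P$ is $p\times d$ and $S$ is $d\times q$.
2. All entries of $f,g,B,P,S$ have $C^r$ norm at most $A$.
3. $g\ge0$ and $K\ge0$. For every $t$, each entry of $B(t)$ is either $0$ or at least $b_0$, and no column of $B(t)$ vanishes.

An *evaluation* returns $f,g,B,P,S$ at one point. Let $e_n^{\rm ran}$ be the infimum, over randomized and possibly adaptive methods using at most $n$ evaluations, of the worst-case error $\mathbb E|\hat V-V|$ under Assumption 1. Define $e_n^{\rm det}$ in the same way for deterministic methods. The letters $c,C$ denote positive constants depending only on fixed parameters.

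The first lemma is a version of the duality theorems in [10, 13, 17]. We include a proof that covers measurable data.

**Lemma 1.** Under Assumption 1, (*CLP*) and (*DCLP*) have optimal solutions $x^*,w^*$ with equal values. Their components are bounded by a constant $R$ depending only on the fixed parameters.

**Proof.** Let $A_1$ bound the entries of $f,g,K$. Take $c>(p+q)A_1/b_0$. By weak compactness and the minimax theorem, the Lagrangian of (*CLP*) has a saddle point $(x,w)$ on the sets
$$0\le x_j(t)\le ce^{ct},\qquad 0\le w_i(t)\le ce^{c(1-t)}.$$
Almost everywhere, a variable vanishes if its complementary constraint is slack, and equals its upper bound if that constraint is violated.

Suppose primal constraint $i$ is violated at such a point $t$. Then $w_i(t)=ce^{c(1-t)}$. Since $g,K\ge0$, some $j$ has $B_{ij}(t)\ge b_0$ and $x_j(t)>0$. The right side of dual constraint $j$ is at most $pA_1e^{c(1-t)}<b_0w_i(t)$. That constraint is therefore slack, which contradicts $x_j(t)>0$. Hence $x$ is feasible.

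Feasibility gives $b_0x_j(t)\le qA_1e^{ct}$. Thus no $x_j$ reaches its upper bound, and $w$ is feasible too. Complementary slackness gives equal values. Take $R=ce^c$. ∎

Let $h=1/N$, and draw independent uniform points $\tau_i\in((i-1)h,ih)$. Write $f_i=f(\tau_i)$, and similarly for the other data. Consider

$$(P_N):\ \text{maximize}\quad h\sum_{i=1}^N\Big[f_i\cdot x_i-R\,\mathbf 1\cdot(B_ix_i-g_i-P_iy_{i-1})^+\Big]$$
$$\text{subject to}\quad y_0=0,\quad y_i=y_{i-1}+hS_ix_i,\quad x_i\in[0,R]^q,$$

and call its value $V_N$.

**Lemma 2.** Under Assumption 1, $\mathbb E|V_N-V|\le CN^{-1/2}$.

**Proof.** For bounded Borel $u$, independence gives
$$\mathbb E\Big|h\sum_{j<i}u(\tau_j)-\int_0^{\tau_i}u\Big|\le C\|u\|_\infty N^{-1/2}.\tag{1}$$
The analogous bounds hold for sums over $j>i$ and over all $j$. Almost surely, $x^*$ and $w^*$ satisfy their constraints at every $\tau_i$.

Insert $x_i=x^*(\tau_i)$ in $(P_N)$. Applying (1) to $Sx^*$ and $f\cdot x^*$ gives $\mathbb E(V-V_N)^+\le CN^{-1/2}$.

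Next put $w_i=w^*(\tau_i)$. Since $R\mathbf 1\cdot z^+\ge w_i\cdot z$, the objective of $(P_N)$ is at most
$$h\sum_i g_i\cdot w_i+h\sum_i x_i\cdot\Big(f_i-B_i^\top w_i+S_i^\top h\sum_{j>i}P_j^\top w_j\Big).$$
By dual feasibility, the second term is at most
$$Ch\sum_i\Big|h\sum_{j>i}P_j^\top w_j-\int_{\tau_i}^1P^\top w^*\Big|,$$
whatever the $x_i$. Another application of (1) bounds $\mathbb E(V_N-V)^+$. ∎

## 3. A RANDOMIZED RECURRENCE METHOD FOR (*SP*)

The following recurrence combines a predictor with a Monte Carlo correction, as in [5, 8]. The predictor keeps the kinks of the positive part, which allows every $r$ to be treated.

**Algorithm 1.** Let $h=1/n$, $t_i=ih$ and $I_i=(t_{i-1},t_i]$. Let $\tilde f,\tilde g$ be the interpolants. Set $Y_n=0$, and perform Steps 1 and 2 for $i=n,\dots,1$.

**Step 1.** On $I_i$ put
$$v^0=0,\qquad v^{l+1}(t)=\Big(\tilde f(t)+TY_i+T\int_t^{t_i}v^l\Big)^+.$$
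Set $v=v^{\lceil r\rceil}$, $\hat Y(t)=Y_i+\int_t^{t_i}v$ and $\hat w=(f+T\hat Y)^+$.

**Step 2.** Draw a new uniform point $\tau_i\in I_i$ and set
$$Y_{i-1}=Y_i+\int_{I_i}v+h(\hat w-v)(\tau_i),\qquad Z_i=\int_{I_i}\tilde gv+h(g\hat w-\tilde gv)(\tau_i).$$

**Step 3.** Return $\hat V=\sum_iZ_i$.

On each cell, $v$ consists of a bounded number of polynomial pieces. The algorithm therefore takes $O(n)$ evaluations, arithmetic operations and root extractions of bounded degree.

**Theorem 1.** Suppose that $f$ and $g$ have $C^r$ norm at most $A$ and that $g\ge0$. Then Algorithm 1 satisfies
$$\mathbb E|\hat V-V(SP)|\le Cn^{-r-1/2}.$$
Moreover, the feedback rule
$$\hat x(t)=\mathbf 1_{\{f(t)+T\hat Y(t)>0\}}\Big(g(t)+T\int_0^t\hat x\Big)$$
defines a feasible solution whose expected loss is at most $Cn^{-r-1/2}$.

**Proof.** Let $Y$ solve $Y(t)=\int_t^1(f+TY)^+$. Then $w=(f+TY)^+$ is dual feasible. The linear Volterra equation for $\hat x$ has a unique solution, which is feasible and bounded by $C$. By Fubini's theorem,
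$$\int_0^1 gw-\int_0^1 f\hat x=\int_0^1 w\Big(g+T\int_0^t\hat x-\hat x\Big)+\int_0^1\hat x\,(w-f-TY).$$
Both integrands vanish unless exactly one of $f+TY$ and $f+T\hat Y$ is positive. In that case $|f+TY|\le T|Y-\hat Y|$. Hence the difference is at most $C\|Y-\hat Y\|_\infty$. The same computation with $Y$ in place of $\hat Y$ shows that $V(SP)=\int gw$.

The recurrence gives $|Y_{i-1}|\le(1+Ch)|Y_i|+Ch$, so all $Y_i$ and $v^l$ are bounded by $C$. On each cell $\|v^{l+1}-v^l\|_\infty\le C(Th)^l$. Consequently
$$|\hat w-v|+|g\hat w-\tilde gv|\le Ch^r.$$
It follows that
$$\xi_i=Y_{i-1}-Y_i-\int_{I_i}\hat w,\qquad \zeta_i=Z_i-\int_{I_i}g\hat w$$
are martingale differences, in the order $i=n,\dots,1$, bounded by $Ch^{r+1}$. For $t\in I_i$,
$$\hat Y(t)=\int_t^1(f+T\hat Y)^++\sum_{j>i}\xi_j+O(h^{r+1}).$$
The inequalities of Gronwall and Doob give $\mathbb E\|\hat Y-Y\|_\infty\le Ch^{r+1/2}$. Finally,
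$$|\hat V-V(SP)|\le\Big|\sum_i\zeta_i\Big|+C\|\hat Y-Y\|_\infty,$$
and $\mathbb E|\sum_i\zeta_i|\le Ch^{r+1/2}$. ∎

## 4. A SAMPLING METHOD FOR CONVEX CHAINS

For general (*CLP*) there is no such backward recurrence. We instead view $(P_N)$ as a chain of convex functions of consecutive states. The notation of this section is independent of Section 3.

Fix $d$, and let $\Gamma$ be a large parameter. We write $X\lesssim Y$ for $X\le(\log\Gamma)^CY$. An event holds *with high probability* if it fails with probability at most $\Gamma^Ce^{-(\log\Gamma)^2}$. This property survives intersections of $\Gamma^C$ events.

A function of $(u,v)$ is *regular* if it is convex and $\Gamma$-Lipschitz for the norm $|u|+|v|$. The largest regular minorant of $U$ is denoted by $\operatorname{env}U$. This operation is monotone and commutes with adding constants, so it does not increase uniform distances.

A *chain* of length $N$ and dimension $d'\le d$ consists of:

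- nonempty compact convex subsets $D_0,\dots,D_N$ of the unit ball of $\mathbb R^d$, each of affine dimension at most $d'$;
- regular functions $F_i:D_{i-1}\times D_i\to\mathbb R$, called *links*.

A *path* is a sequence $y_i\in D_i$. The *value* of the chain is $\min\sum_iF_i(y_{i-1},y_i)$. For an integer interval $I=[a,b]$, let $F_I(u,v)$ be the least cost of a path on $I$ from $u$ to $v$. This function is regular. For a path $y$, we abbreviate $F_I(y_a,y_b)$ to $F_I(y)$, and do the same for other functions of two endpoints.

Each link comes with fixed approximations $F_i^j$ satisfying
$$\|F_i^j-F_i\|_\infty\le2^{-j},\qquad j=0,1,\dots$$
The sets $D_i$ and the functions $F_i^0$ are known. For $j\ge1$, a *query* returns $F_i^j$ at cost $4^j$.

A *scheme with budget* $n\in(0,\Gamma]$ draws a random list of queries, with $4^j\le n$ and total cost $\lesssim n$, and computes its output from the answers. The distribution of the list must not depend on the chain. Thus one list can serve $\Gamma^C$ chains at once.

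**Theorem 2.** Let $d'\le d$ and $\theta>0$. For $N,n\le\Gamma$ there is a scheme with budget $n$ which, for every chain of length $N$ and dimension $d'$, estimates the value with error $\lesssim N^{1+\theta}/\sqrt n$ with high probability. The implied constants depend only on $d$ and $\theta$.

For comparison, the *direct scheme* on an interval $I$ with $N$ links queries every link at the largest level $j$ with $4^j\le n/N$, using $j=0$ if there is none. It minimizes $\sum(F_i^j+2^{-j})$ over the interior states and applies $\operatorname{env}$. Its output satisfies
$$F_I\le U\le F_I+4N^{3/2}/\sqrt n.\tag{2}$$

We prove Theorem 2 by induction on $d'$. If two nearly optimal paths are expensive to switch between, the direction joining them can be eliminated, which lowers the dimension (Lemma 5). If switching is cheap, the chain can be cut into independent parts (Lemma 6).

**Lemma 3.** Theorem 2 holds for $d'=0$, even with $\theta=0$.

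**Proof.** The links are numbers. For $n<1$ use $\sum F_i^0$. Otherwise put $j_*=\lfloor\log_4n\rfloor$. For $1\le j\le j_*$, estimate $\sum_i(F_i^j-F_i^{j-1})$ from $\lceil n4^{-j}\rceil$ independent uniform indices. Each summand has absolute value at most $3\cdot2^{-j}$. By Hoeffding's inequality, each estimate has error $\lesssim N/\sqrt n$ with high probability. Add these estimates to $\sum F_i^0$. The bias is at most $2N/\sqrt n$, and the cost is $\lesssim n$. ∎

A *calibration* on $I=[a,b]$ is a sequence of affine functions $\varphi_a,\dots,\varphi_b$, with slopes of norm at most $\Gamma$, such that
$$F_i(u,v)\ge\varphi_i(v)-\varphi_{i-1}(u)\quad\text{on }D_{i-1}\times D_i.$$
Put $[\varphi(y)]=\varphi_b(y_b)-\varphi_a(y_a)$. The *gap* of a path $y$ is
$$G_I(y,\varphi)=\sum_{a<i\le b}F_i(y)-[\varphi(y)].$$
It is nonnegative, additive over subintervals, convex in $y$ and affine in $\varphi$. The next lemma is standard convex duality.

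**Lemma 4.** For any endpoints $(u,v)$ there is a calibration on $I$ with $\varphi_b(v)-\varphi_a(u)=F_I(u,v)$. For this calibration, every path has gap at most $8\Gamma$ on each link.

**Proof.** By the Lipschitz property, $F_I(u,v)$ is the minimum over independent pairs $(u_i,v_i)\in D_{i-1}\times D_i$ of
$$\sum_iF_i(u_i,v_i)+\Gamma\Big(|u_{a+1}-u|+\sum_{a<i<b}|u_{i+1}-v_i|+|v-v_b|\Big).$$
Write $\Gamma|z|=\max_{|\pi|\le\Gamma}\pi\cdot z$ and apply the minimax theorem. We obtain $\pi_a,\dots,\pi_b$ such that
$$F_I(u,v)=\sum_i\mu_i+\pi_b\cdot v-\pi_a\cdot u,\qquad \mu_i=\min_{u',v'}\{F_i(u',v')+\pi_{i-1}\cdot u'-\pi_i\cdot v'\}.$$
Take $\varphi_t(z)=\pi_t\cdot z+\sum_{a<i\le t}\mu_i$. The gap on a link has minimum zero and is $2\Gamma$-Lipschitz on a set of diameter at most $4$. ∎

A *frame* on $I$ consists of two paths $y^\pm$ and two calibrations $\varphi^\pm$. Its *center* is $y=(y^++y^-)/2$, and its *gap* $\gamma$ is the sum of the four gaps. With $\psi=\varphi^+-\varphi^-$, its *width* is
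$$M=\min_{t\in I}\{\psi_t(y_t^+)-\psi_t(y_t^-)\}\le4\Gamma.$$

For Lemmas 5 and 6, let $d'\ge1$ and assume Theorem 2 for dimension $d'-1$ and exponent $\theta$. Fix an integer $H$, on which constants may depend. Let $m$ be an integer with $4\le m\le\Gamma$ and $m^H\le2^H\Gamma$. An interval with $m^k$ links has *height* $k$. For $k\le H$ put $\sigma_k(n)=m^{k(1+\theta)}/\sqrt n$. Then
$$\sigma_k(n)\ge\Gamma^{-1/2},\qquad \sigma_{k-l}(n/m^l)=m^{-l(1/2+\theta)}\sigma_k(n).\tag{3}$$
A *net* for $[a,b]$ means a $\Gamma^{-3}$-dense subset of $D_a\times D_b$ with at most $\Gamma^C$ points. Different calls of schemes use independent randomness unless a common list is specified.

**Lemma 5.** There are numbers $1\le L_0\le\dots\le L_H\lesssim1$, independent of $m$ and $n$, with the following property. On an interval $I$ of height $k$, a scheme with budget $n$ returns a regular function $U$ such that, with high probability, $U\ge F_I$ and, simultaneously for all frames on $I$,
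$$M\ge L_km^2(\gamma+\sigma_k(n))\quad\Longrightarrow\quad U(y)\le F_I(y)+L_k(\gamma+\sigma_k(n)).\tag{4}$$

**Proof.** For $k=0$ use (2). Let $k\ge1$ and split $I$ into blocks $J_1,\dots,J_m$ of height $k-1$. Number their endpoints $0,\dots,m$, and index the sets $D_i$ and the calibrations accordingly. A *coarse path* specifies states only at these nodes. Put
$$L=L_{k-1},\quad \sigma=\sigma_k(n),\quad \nu=m^{-1/2-\theta}\sigma,\quad \lambda=m^{-1/2},\quad\rho=m^{-3/2}.$$

*Step 1: bounds for the blocks.* For $0\le j\le j_*=\lfloor\log_4m\rfloor$, let $U_i^j$ be the output on $J_i$ with budget $4^jn/m$. Note that $\sigma_{k-1}(4^jn/m)=\nu2^{-j}$. Fix the randomness of all these calls in advance, and condition on their success. We compute all $W_i=U_i^0$, and compute the other outputs only when they are requested.

Define
$$Q_i^0=W_i,\qquad Q_i^j=\min\big\{Q_i^{j-1},\ \max\{U_i^j,\ Q_i^{j-1}-L\nu2^{-j}\}\big\},\qquad \Phi_i=\operatorname{env}Q_i^{j_*}.$$
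Then
$$F_{J_i}\le\Phi_i\le W_i,\qquad\|\operatorname{env}Q_i^j-\Phi_i\|_\infty\le L\nu2^{-j},\tag{5}$$
and computing $Q_i^j$ costs $\lesssim4^jn/m$. Induction on $j$ also shows that, at any point and for any number $z$,
$$U_i^j\le z+L\nu2^{-j}\text{ for all }j\le j_*\quad\Longrightarrow\quad\Phi_i\le z+L\nu2^{-j_*}.\tag{6}$$
For coarse paths write $W=\sum W_i$ and $\Phi=\sum\Phi_i$.

*Step 2: chains of smaller dimension.* A *trial* consists of two net points $b^\pm$ and a power of two $\omega\in[\Gamma^{-1},\Gamma^2]$. Let $\hat y^\pm$ minimize $W$ among coarse paths with endpoints $b^\pm$. Put
$$\bar b=\tfrac12(b^++b^-),\qquad \hat y=\tfrac12(\hat y^++\hat y^-),\qquad e=\tfrac12(\hat y^+-\hat y^-).$$
Define $\bar W_i$ and $s_i$ by $W_i(\hat y^\pm)=\bar W_i\pm s_i$. Put $\bar W=\sum\bar W_i$ and $c_i=\sum_{j>i}s_j$. By convexity,
$$\Phi_i(\hat y+\alpha e)\le\bar W_i+\alpha s_i\qquad(|\alpha|\le1).\tag{7}$$

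Let $Z$ be the set of coarse paths with endpoints $\bar b$ and $W\le\bar W+\omega$. It contains $\hat y$. Choose linear functionals $\ell_i$, $0<i<m$, such that
$$\ell_i(e_i)=1,\qquad|\ell_i(z_i-\hat y_i)|\le\rho/2\quad\text{for all }z\in Z.\tag{8}$$
If this is impossible, discard the trial. Otherwise put $\tilde D_0=\{\hat y_0\}$, $\tilde D_m=\{\hat y_m\}$ and
$$\tilde D_i=\{u:\ \ell_i(u-\hat y_i)=0,\ u\pm\rho e_i\in D_i\}\qquad(0<i<m).$$
These sets contain $\hat y_i$. They have dimension at most $d'-1$, because $e_i$ is parallel to the affine hull of $D_i$. Define
$$\Theta=\min\Big\{\sum_i\big[\Phi_i(u_{i-1},u_i+a_ie_i)+c_ia_i\big]:\ u_i\in\tilde D_i,\ |a_i|\le\rho,\ \sum_ia_i=0\Big\}.$$

The objective is $3m\Gamma$-Lipschitz in each $a_i$. A nonzero sum can be removed by moving some $a_i$ toward zero, so the last constraint may be replaced by the penalty $3m\Gamma|\sum a_i|$. By the minimax theorem, $\Theta=\max_{|\beta|\le3m\Gamma}\Theta(\beta)$, where $\Theta(\beta)$ is the value of the chain on the sets $\tilde D_i$ with regular links
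$$\min_{|a|\le\rho}\{\Phi_i(u,v+ae_i)+(c_i+\beta)a\}.$$
The function $\Theta(\beta)$ is $1$-Lipschitz, so a grid of mesh $\Gamma^{-1}$ in $\beta$ determines $\Theta$ within $\sigma$.

By (5), substituting $\operatorname{env}Q_i^j$ for $\Phi_i$ approximates these links within $L\nu2^{-j}$. Divide by $L\nu$ and apply Theorem 2 in dimension $d'-1$, with length $m$, budget $m$ and parameter $\Gamma^2$. Use a common query list for all trials and all grid values of $\beta$. The cost is $\lesssim n$, and the errors are $\lesssim L\nu m^{1/2+\theta}=L\sigma$. After adding the error bound, we have with high probability, for all retained trials, numbers $\hat\Theta$ with
$$0\le\hat\Theta-\Theta\lesssim\sigma.$$

Each retained trial proposes the value $(1-\lambda)\hat\Theta+\lambda\bar W$ at $\bar b$. At each pair of endpoints, take the smallest of the proposals there and the least $W$-cost of a coarse path. Let $U$ be the envelope $\operatorname{env}$ of this function.

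*Step 3: $U\ge F_I$.* Let $(u,a)$ attain $\Theta$, and put $A_i=\sum_{j\le i}a_j$. Then
$$A_0=A_m=0,\qquad |A_i|\le\lambda,\qquad \sum_iA_{i-1}s_i=\sum_ic_ia_i.$$
The sequence $z_i=(1-\lambda)(u_i+A_ie_i)+\lambda\hat y_i$ has endpoints $\bar b$. On block $i$,
$$(z_{i-1},z_i)=(1-\lambda)(u_{i-1},u_i+a_ie_i)+\lambda(\hat y_{i-1}+\alpha e_{i-1},\hat y_i+\alpha e_i),$$
where $\alpha=(1-\lambda)A_{i-1}/\lambda\in[-1,1]$. Hence $z$ is a coarse path. By convexity, (5) and (7),
$$F_I(\bar b)\le\Phi(z)\le(1-\lambda)\Theta+\lambda\bar W.$$
Every proposal is thus an upper bound. Since $F_I$ is regular, $U\ge F_I$.

*Step 4: accuracy.* Take a frame with $M\ge480Lm^2\eta$, where $\eta=\gamma+\sigma$. Let $\gamma_i$ be its gap on $J_i$. With the same calibrations, the pairs $(y^+,y)$ and $(y,y^-)$ form frames with centers $z^\pm=(y+y^\pm)/2$. On $J_i$ these have gaps at most $2\gamma_i$ and widths at least $M/2$. The induction hypothesis therefore applies to all three frames on every block, at every level $j$.

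Move the endpoints of $z^\pm$ to nearest net points $b^\pm$, and those of $y$ to $\bar b$. This changes costs and calibration values by $O(\Gamma^{-2})$, which is less than $\eta$. Sum (4) over the blocks and use (6). With $\omega_0=5L\sqrt m\,\eta$, we get for both $\varphi=\varphi^+$ and $\varphi=\varphi^-$
$$W(z)\le[\varphi(z)]+\omega_0\quad(z=y,z^+,z^-),\qquad \Phi(y)\le[\varphi(y)]+3L\eta.\tag{9}$$

Consider the trial with these $b^\pm$ and with $\omega\in[\omega_0,2\omega_0]$. By minimality, $\hat y^\pm$ also satisfy the first inequality in (9). Averaging gives
$$[\varphi(y)]\le\bar W\le[\varphi(y)]+\omega_0.\tag{10}$$
Thus $y\in Z$, and every $z\in Z$ satisfies $W(z)\le[\varphi(z)]+3\omega_0$ for both calibrations.

Along any path, the increment of $\psi$ is the difference of its two gaps. Since $W_i\ge F_{J_i}$, it follows that
$$|\psi_i(z_i)-\psi_i(\hat y_i)|\le6\omega_0\quad(z\in Z),\qquad \psi_i(\hat y_i^+)-\psi_i(\hat y_i^-)\ge M/2-3\omega_0\ge M/4.$$
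Normalize the linear part of $\psi_i$ to equal $1$ at $e_i$. It satisfies (8), because $48\omega_0/M\le\rho/2$. So the trial is retained.

Using the functionals that the scheme chose, put $A_0=A_m=0$ and
$$A_i=(1-\lambda)\ell_i(y_i-\hat y_i),\qquad a_i=A_i-A_{i-1},\qquad u_i=(1-\lambda)y_i+\lambda\hat y_i-A_ie_i.$$
This pair $(u,a)$ is feasible for $\Theta$, since $|A_i|\le\rho/2$ and $3\rho/2\le\lambda$. Moreover, $(u_{i-1},u_i+a_ie_i)$ is the restriction to block $i$ of
$$(1-\lambda)y+\lambda\big(\hat y-(A_{i-1}/\lambda)e\big).$$
Apply (7) and sum. The terms $A_{i-1}s_i$ cancel the terms $c_ia_i$, leaving $\Theta\le(1-\lambda)\Phi(y)+\lambda\bar W$.

By (9) and (10), the proposal exceeds $[\varphi^+(y)]$ by at most
$$3L\eta+2\lambda\omega_0+\hat\Theta-\Theta\lesssim\eta.$$
Also $[\varphi^+(y)]\le F_I(\bar b)$. Moving the endpoints back changes $U$ and $F_I$ by $O(\Gamma^{-2})$. This proves (4) for a suitable $L_k\ge480L$ with $L_k\lesssim1$. ∎

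The next lemma removes the need for a frame. The price is a factor $m^{12}$, which is paid once and does not compound with the height.

**Lemma 6.** Suppose $m\ge C_0L_H\log\Gamma$, where $C_0$ is a sufficiently large constant. There are numbers $1\le L'_0\le\dots\le L'_H\lesssim1$ such that, on an interval $I$ of height $k$, a scheme with budget $n$ returns a regular function $U$ which with high probability satisfies
$$F_I\le U\le F_I+L'_km^{12}\sigma_k(n)\quad\text{everywhere}.$$

**Proof.** For $k<20$ use (2). For $k\ge20$ put $\nu=L'_{k-1}m^{11}\sigma_k(n)$. Divide $I$ equally into $m$ blocks, into $m^2$ *cells*, and into $m^{20}$ *fine cells*.

*Step 1: a preliminary path.* Apply the induction hypothesis to every cell with budget $n/m^2$. Apply both the induction hypothesis and Lemma 5 to every fine cell with budget $n/m^{20}$. Condition on the success of these calls. By (3), the errors from the induction hypothesis are at most $\nu$ on cells and $\nu m^{-9}$ on fine cells. The term $\sigma$ in (4) is at most $\nu m^{-21}$ on fine cells.

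For a cell $J$, take the smaller of the two bounds on each of its fine cells, sum, and minimize over the intermediate states. Let $W_J$ be the minimum of this function and the bound obtained directly for $J$. Then
$$F_J\le W_J\le F_J+\nu.\tag{11}$$

For given endpoints of $I$, let $\hat y$ minimize $\sum_JW_J$. We claim that
$$F_I(\hat y)\le\sum_{\text{blocks }E}F_E(\hat y)\le F_I(\hat y)+62m\nu.\tag{12}$$
Only the second inequality needs proof.

Extend $\hat y$ optimally inside each cell for the true links. Let $y^*$ be an optimal path on $I$ with the same endpoints. Subtract the calibration of Lemma 4 for these endpoints from all calibrations, and its increments from all costs. We may then assume that $F_i\ge0$, that $F_i(y^*)=0$, and that $0$ is a calibration. Put
$$\lambda=m^{-3},\qquad y^\alpha=y^*+\alpha(\hat y-y^*).$$

Call a cell $J=[a,b]$:

- *heavy* if $W_J(\hat y)>4\nu$;
- *flexible* if it is not heavy and both $F_J(\hat y_a,y_b^*)$ and $F_J(y_a^*,\hat y_b)$ are at most $5\nu$;
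- *rigid* otherwise.

*Step 2: rigid cells.* We show that
$$W_J(y^\lambda)\le\nu m^{-2}\quad\text{for every rigid cell }J.\tag{13}$$
Order $\hat y,y^*$ as $y',y''$ so that $F_J(y'_a,y''_b)>5\nu$. Let $\varphi$ be the calibration of Lemma 4 for these endpoints. Put
$$G_1(t)=G_{[t,b]}(y'',\varphi),\qquad G_2(t)=G_{[a,t]}(y',\varphi).$$
These functions are monotone and bounded by $\Gamma^3$. The costs of $y'$ on $[a,t]$ and $y''$ on $[t,b]$ total at most $4\nu$. Expanding the two gaps therefore gives
$$\varphi_t(y''_t)-\varphi_t(y'_t)\ge\nu+G_1(t)+G_2(t).\tag{14}$$

For a fine cell $O=[t,t']\subset J$, let $X_O$ be the cost of $\hat y$ on $O$. Let $\Delta_1,\Delta_2$ be the absolute increments of $G_1,G_2$ on $O$. Put
$$M_O=\nu+G_1(t')+G_2(t),\qquad \kappa_O=\frac{X_O}\nu+\sum_{l=1}^2\min\Big\{1,\frac{\Delta_l}{M_O}\Big\}.$$
Since $\min\{1,x\}\le\log_2(1+x)$, the $l$th minimum is at most the absolute increment of $\log_2(\nu+G_l)$ on $O$. Hence
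$$\sum_{O\subset J}\kappa_O\le C\log\Gamma.\tag{15}$$

Suppose $\kappa_O\le m^{-6}$, and put $\mu=\lambda\nu/M_O\le1$. The paths $y^*,y^{2\lambda}$ and the calibrations $0,\mu\varphi$, suitably ordered, form a frame on $O$ with center $y^\lambda$. Here $\mu\varphi$ is a convex combination of two calibrations, so it respects the slope bound in the original chain. By (14), the width is at least $2\lambda\mu M_O=2\nu m^{-6}$. By convexity, the gap is at most
$$4\lambda X_O+2\mu(\Delta_1+\Delta_2)\le4\lambda\nu\kappa_O\le4\nu m^{-9}.$$
Because $m\ge3L_H$, the hypothesis of (4) holds. The error on $O$ at $y^\lambda$ is thus at most $L_H(4\lambda\nu\kappa_O+\nu m^{-21})$.

By (15), at most $Cm^6\log\Gamma$ fine cells of $J$ have $\kappa_O>m^{-6}$. Each of them has error at most $\nu m^{-9}$. There are $m^{18}$ fine cells in $J$, and the true cost of $y^\lambda$ on $J$ is at most $4\lambda\nu$. Summing gives
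$$W_J(y^\lambda)\le CL_H(\log\Gamma)\nu m^{-3},$$
which proves (13).

*Step 3: an exchange argument.* Take a maximal run of consecutive cells that are not flexible, and let $X$ be the sum of $W_J(\hat y)$ over the run. Replace $\hat y$ by $y^\lambda$ at all endpoints of its cells. This does not move the endpoints of $I$.

By convexity and (11), each of the at most two adjacent flexible cells now costs at most $6\nu$. A heavy cell costs at most $\lambda W_J(\hat y)+\nu\le W_J(\hat y)/2$. By (13), the rigid cells cost at most $\nu$ in total. The minimality of $\hat y$ gives $X\le13\nu+X/2$, so $X\le26\nu$.

Now let $E$ be a block. If it contains at most one flexible cell, following $\hat y$ costs at most $56\nu$. Otherwise follow $\hat y$ to the first flexible cell and switch there to $y^*$. Switch back in the last flexible cell, and follow $\hat y$ to the end. This costs at most $(26+5+5+26)\nu$. Hence $F_E(\hat y)\le62\nu$, which proves (12).

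*Step 4: estimating the sum.* Return to the original costs. For each net point, the sum in (12) is a sum of $m$ numbers. With high probability, the induction hypothesis with budget $4^jn/m$ approximates each of them within $\sqrt m\,\nu2^{-j}$, for all $4^j\le m$.

Compute all these approximations at level $0$, and apply Lemma 3 with length and budget $m$, using a common list for all net points. The cost is $\lesssim n$ and the error is $\lesssim m\nu$. Add the error bound to each estimate, assign $+\infty$ off the net, and apply $\operatorname{env}$. By (12) and regularity, the result satisfies $0\le U-F_I\lesssim m\nu$, as required. ∎

**Proof of Theorem 2.** We use induction on $d'$, starting from Lemma 3. Let $\theta_0$ be the desired exponent. Take $\theta=\theta_0/2$, an integer $H\ge24/\theta_0$, and $m=\lceil N^{1/H}\rceil$.

If $m<C_0L_H\log\Gamma$, then $N\lesssim1$ and (2) suffices. Otherwise append zero links, with state sets $\{0\}$, to reach length $m^H\le2^HN$. Apply Lemma 6 and minimize its output over the endpoints. The error is
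$$\lesssim m^{12+H(1+\theta)}/\sqrt n\lesssim N^{1+\theta_0}/\sqrt n.$$
All recursions have depth bounded in terms of $d$ and $\theta_0$. The accumulated factors are therefore powers of $\log\Gamma$, and only $\Gamma^C$ success events are intersected. ∎

## 5. THE SOLUTION ALGORITHM

We now write $(P_N)$ as a chain. Let $D_0=\{0\}$. For $i\ge1$, let $D_i$ be a fixed ball about the origin in $\mathbb R^d$ that contains all states of $(P_N)$. Define
$$F_i(u,v)=\min_{x\in[0,R]^q}\Big\{-hf_i\cdot x+hR\,\mathbf 1\cdot(B_ix-g_i-P_iu)^++C_1|v-u-hS_ix|\Big\},\tag{16}$$
where $h=1/N$ and $C_1$ bounds the Lipschitz constants of $u\mapsto R\mathbf 1\cdot(z-P_iu)^+$. These functions are convex and $2C_1$-Lipschitz.

The chain has value $-V_N$. Indeed, the trajectories of $(P_N)$ incur no penalty from the last term. Conversely, an arbitrary path $(u_i)$ differs from the trajectory with the same controls by at most $\sum_i|u_i-u_{i-1}-hS_ix_i|$ at every node. The last term of (16) therefore covers any saving in the other terms.

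**Algorithm 2.** Let $n$ and $\theta>0$ be given.

**Step 1.** Interpolate $f,g,B,P,S$ on $n$ equal cells.

**Step 2.** Put $N=\lceil n^{2r+1}\rceil$ and draw $\tau_1,\dots,\tau_N$, without evaluating the data there. Define $F_i^0$ by (16), with the interpolants in place of the data.

**Step 3.** Choose $\varepsilon=Cn^{-r}/N$ so that $\|F_i-F_i^0\|_\infty\le\varepsilon$ throughout the class. Divide the links by $\varepsilon$ and scale the states into the unit ball.

**Step 4.** Run the scheme of Theorem 2 with budget $n$. Answer a query about link $i$ exactly, by one evaluation at $\tau_i$.

**Step 5.** Multiply the output by $-\varepsilon$ and truncate it to $[-qAR,qAR]$.

All sampled and interpolated values may be rounded to multiples of $1/N$. This changes $V_N$ by $O(1/N)$. The scheme then sees only finitely many possible inputs, so its choices raise no question of measurability.

**Theorem 3.** Under Assumption 1, for every $\delta>0$ and all sufficiently large $n$,
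$$cn^{-r}\le e_n^{\rm det}\le Cn^{-r},\qquad cn^{-r-1/2}\le e_n^{\rm ran}\le C_\delta\,n^{-r-1/2+\delta}.$$
The randomized upper bound is attained with evaluation points chosen independently of the data. For (*SP*), the optimal randomized order is exactly $n^{-r-1/2}$.

**Proof.** In Algorithm 2 we may take $\Gamma$ to be a fixed power of $n$. The algorithm uses at most $n(\log n)^C$ evaluations, at points that do not depend on the data. Conditionally on the $\tau_i$, Theorem 2 shows that it estimates $V_N$, before truncation, with error at most
$$(\log n)^C\,\varepsilon N^{1+\theta}/\sqrt n\le C(\log n)^C\,n^{-r-1/2+(2r+1)\theta}.$$
The exceptional event has probability smaller than every fixed negative power of $n$, and truncation bounds the error on it. Lemma 2 gives $\mathbb E|V_N-V|\le Cn^{-r-1/2}$. Choose $\theta<\delta/(2r+1)$, and reduce $n$ by a power of its logarithm to meet the evaluation budget. This proves the randomized upper bound.

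The value of $(P_N)$ formed from the interpolants differs from $V_N$ by at most $Cn^{-r}$. Its expectation over the $\tau_i$ is determined by the interpolants alone. By Lemma 2, it is a deterministic estimate of $V$ with error $O(n^{-r})$.

The lower bounds follow from Bakhvalov's argument [2, 12]. Take $K=0$, let all entries of $B$ equal $b_0$, let all entries of $f$ equal $A$, and let all entries of $g$ equal one function $g_0$. Then $V=(A/b_0)\int g_0$. For (*SP*) with $f=A$ and $g=g_0$, the proof of Theorem 1 gives $V=A\int g_0(t)e^{T(1-t)}dt$. In either case take
$$g_0(t)=\frac A2+cn^{-r}\sum_{i=1}^{2n}\epsilon_i\chi(2nt-i+1),\qquad\epsilon_i=\pm1,$$
where $\chi\ge0$ is smooth, nonzero and supported in $(0,1)$. For small $c$ these data are admissible, and each sign has coefficient at least $c'n^{-r-1}$ in $V$.

After $n$ evaluations, at least $n$ signs remain unseen. Setting them all to $+1$ or all to $-1$ proves the deterministic lower bound. If the signs are independent and uniform, the unseen ones remain so conditionally on the answers and on the randomness of the method. By symmetry and Khintchine's inequality, the expected error is at least $c''n^{-r-1/2}$. Theorem 1 supplies the matching upper bound for (*SP*). ∎

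**Remark 1.** The upper bounds use the sign conditions only through Lemma 1. They remain valid for data of arbitrary sign satisfying items 1 and 2 of Assumption 1, provided that optimal primal and dual solutions exist with equal values and a known bound $R$.

**Remark 2.** For $r=0$, Lemma 2 already gives the order $n^{-1/2}$ with no loss, so the continuity assumption of [16] can be dropped. For Lipschitz data the exponent rises from $1$ in [16] to $3/2$, and it keeps growing with the smoothness. Our randomized bounds hold in expectation, whereas the bound in [16] holds with certainty. The lower bound for $e_n^{\rm det}$ shows that this difference cannot be avoided by methods using point values.

## 6. CONCLUSION

Under Assumption 1, the optimal exponent for approximating the value of a continuous linear program from point evaluations is $r$ for deterministic methods and $r+1/2$ for randomized ones. For (*SP*), the randomized order is attained exactly by a one-pass recurrence, which also gives a feasible feedback solution.

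For general systems we have estimated only the optimal value and have counted only evaluations. The constants depend on the dimensions and on $\delta$, and we do not claim that Algorithm 2 is efficient in practice. It remains open whether the factor $n^\delta$ can be removed, and whether the same accuracy can be reached with nearly linear arithmetic cost.

## REFERENCES

1. Alon, N., M. Krivelevich, I. Newman and M. Szegedy, "Regular languages are testable with a constant number of queries," *SIAM Journal on Computing*, **30**, 1842-1862 (2001).
2. Bakhvalov, N. S., "On the approximate calculation of multiple integrals," *Vestnik Moskovskogo Universiteta*, no. 4, 3-18 (1959), in Russian.
3. Bampou, D. and D. Kuhn, "Polynomial approximations for continuous linear programs," *SIAM Journal on Optimization*, **22**, 628-648 (2012).
4. Bellman, R., *Dynamic Programming*, Princeton University Press, Princeton, NJ (1957).
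5. Daun, T., "On the randomized solution of initial value problems," *Journal of Complexity*, **27**, 300-311 (2011).
6. Giles, M. B., "Multilevel Monte Carlo path simulation," *Operations Research*, **56**, 607-617 (2008).
7. Heinrich, S., "Monte Carlo complexity of global solution of integral equations," *Journal of Complexity*, **14**, 151-175 (1998).
8. Heinrich, S. and B. Milla, "The randomized complexity of initial value problems," *Journal of Complexity*, **24**, 77-88 (2008).
9. Kruse, R. and Y. Wu, "Error analysis of randomized Runge-Kutta methods for differential equations with time-irregular coefficients," arXiv:1701.03444 (2017).
10. Levinson, N., "A class of continuous linear programming problems," *Journal of Mathematical Analysis and Applications*, **16**, 73-83 (1966).
11. Newman, I., "Testing membership in languages that have small width branching programs," *SIAM Journal on Computing*, **31**, 1557-1570 (2002).
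12. Novak, E., *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Mathematics 1349, Springer, Berlin (1988).
13. Tyndall, W. F., "A duality theorem for a class of continuous linear programming problems," *SIAM Journal on Applied Mathematics*, **13**, 644-666 (1965).
14. Wen, C.-F., Y.-Y. Lur and H.-C. Lai, "Approximate solutions and error bounds for a class of continuous-time linear programming problems," *Optimization*, **61** (2012).
15. Wen, C.-F., Y.-Y. Lur and Y.-K. Wu, "A recurrence method for a special class of continuous time linear programming problems," *Journal of Global Optimization*, **47** (2010).
16. Wen, C.-F., Y.-K. Wu and Y.-Y. Lur, "A recurrence method for simple continuous linear programming problems," *Journal of the Chinese Institute of Industrial Engineers*, **26** (2009).
17. Wu, H.-C., "Strong duality theorem for continuous-time linear programming problems," arXiv:1405.2190 (2014).
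18. Wu, H.-C., "Numerical method for solving the continuous-time linear programming problems with time-dependent matrices and piecewise continuous functions," *AIMS Mathematics*, **5** (2020).
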